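# A sharp Hölder threshold for the generic regularity of Fritz John systems of generalized Nash equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For generalized Nash equilibrium problems with shared constraints, Fischer and Herrich proved that a full row rank condition on the Fritz John system holds on an open and dense set of $C^2$ problems. The condition yields fast local convergence of the LP-Newton and constrained Levenberg-Marquardt methods. We determine how far this result extends to $C^{2,\alpha}$ problems with the corresponding Whitney topology. The answer depends on an explicit integer $e$, which equals $(N-1)m$ if there are $m$ constraints and each of the $N$ players has more than $m$ variables. For $\alpha>e/(e+2)$, the condition is generic and holds after almost every quadratic perturbation. For $0<\alpha<e/(e+2)$, there is a nonempty open set of problems for which the local error bound fails and both methods can stall arbitrarily close to a Fritz John point. We also find the threshold for games whose players' objectives and constraints have positive definite Hessians. Finally, for $C^2$ problems with at least three variables, every random perturbation fails almost surely to regularize some problem. The borderline exponent is left open.

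*Key words and phrases.* Generalized Nash equilibrium problem, Fritz John system, genericity, prevalence, error bound, Newton-type method.

## 1. Introduction

In a generalized Nash equilibrium problem (GNEP) with shared constraints, each of $N\ge2$ players chooses $x^\nu\in\mathbb R^{n_\nu}$ to solve
$$\theta_\nu(x^\nu,x^{-\nu})\to\min_{x^\nu}\quad\text{s.t.}\quad g(x^\nu,x^{-\nu})\le0 .$$
Here $n:=n_1+\dots+n_N$ and $g:\mathbb R^n\to\mathbb R^m$ with $m\ge1$. We number the players so that $n_1\ge\dots\ge n_N\ge 1$. A game is identified with the tuple $f=(\theta_1,\dots,\theta_N,g_1,\dots,g_m)$, and $\mathcal D$ is the space of all such tuples of $C^2$ functions.

With $z=(x,\xi,\lambda)$ and $\Psi^\nu(z):=\xi_\nu\nabla_{x^\nu}\theta_\nu(x)+\nabla_{x^\nu}g(x)\lambda^\nu$, the Fritz John (FJ) system of the game reads
$$F(z):=\begin{pmatrix}\Psi^\nu(z)\\ \xi_\nu+1_m^\top\lambda^\nu-1\\ \min\{-g(x),\lambda^\nu\}\end{pmatrix}_{\nu=1}^N=0,\qquad z\in\Omega:=\{z\mid \xi\ge0,\ \lambda\ge0,\ g(x)\le0\}.\tag{1.1}$$
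Its solutions are called FJ points and form the set $Z$.

Dorsch, Jongen and Shikhman [6] described the generic structure of FJ points. Building on this and on [9], Fischer and Herrich [8, Corollary 4.2] showed that a full row rank condition holds at all FJ points for a Whitney open and dense set of games in $\mathcal D$. We call games with this property *regular*. If a regular game has locally Lipschitz second derivatives, the LP-Newton method [7] and the constrained Levenberg-Marquardt method [11] converge locally quadratically [8, Section 3]. For a recent method analyzed under other stability assumptions, see [4].

Thus genericity and quadratic convergence are obtained in [8] for two different smoothness classes. This raises two questions. Is regularity generic in the spaces $\mathcal D^\alpha$, $0<\alpha\le1$, of games with locally $\alpha$-Hölder second derivatives? And can "open and dense" be supplemented by "almost every"?

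To state the answers, put $d:=\sum_{\nu=2}^N\min\{n_\nu,m\}$ and
$$e:=\begin{cases}d-1&\text{if } n_1=n_2\le m,\\ d&\text{otherwise,}\end{cases}\qquad e_c:=\begin{cases}d-1&\text{if } n_2\le m,\\ d&\text{otherwise.}\end{cases}$$
Let $\mathcal C$ be the set of games for which all $\nabla^2_{x^\nu x^\nu}\theta_\nu$ and all $\nabla^2g_i$ are positive definite everywhere. We prove the following.

- If $\alpha>e/(e+2)$, regular games are open and dense in $\mathcal D^\alpha$, and almost every quadratic perturbation of any game in $\mathcal D^\alpha$ is regular (Theorem 3.2, Corollary 3.3). For regular games, both methods converge locally with order $1+\alpha$ (Proposition 2.1).
- If $0<\alpha<e/(e+2)$, each game in some nonempty open subset of $\mathcal D^\alpha$ has an FJ point at which the error bound fails. This point is a limit of nonsolutions at which both methods can stall (Theorem 5.2).
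- Within $\mathcal C$, the threshold is $e_c/(e_c+2)$, and below it the failure occurs at a generalized Nash equilibrium.
- If $n\ge3$, no random perturbation turns [8, Corollary 4.2] into an almost sure statement on $\mathcal D$ (Corollary 5.3).

For example, take two players with two variables each and one constraint. Regularity is generic in $C^2$, is not generic in $C^{2,\alpha}$ for $0<\alpha<1/3$, and is generic again for $\alpha>1/3$. This is possible because smooth functions are dense in $C^2$ but not in $C^{2,\alpha}$. For $N$ players with one variable each, the threshold is $1-2/N$. So the Lipschitz class used in [8] is the only Hölder class in which regularity is generic for games of all sizes.

The closest general result on the positive side is the prevalent jet transversality theorem of Hunt, Sauer and Yorke [10]. Applied to the manifolds of Section 3, it requires $C^{e+2}$ data. Bernard and Mandorino [3], following Gromov, replace Sard's theorem by a dimension count in the next jet space. We combine that idea with a covering of nearly critical points in the spirit of Yomdin [13]. The negative side descends from Whitney's example [12]. The use of overlapping covers to make such a construction survive perturbations is known from space-filling curves [1] and from blenders in jet spaces [2].

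Section 2 treats the two methods, and Section 3 proves genericity above the threshold. Section 4 constructs an auxiliary function, which Section 5 turns into open sets of irregular games.

We end this section with notation. The norm $\|\cdot\|$ is the Euclidean or the maximum norm. A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(1)=1$. Then $\omega(r)/r$ is nonincreasing, and $\omega(r)\ge r$ on $[0,1]$. For compact convex $K$, put
$$\|p\|_{\omega,K}:=\|p\|_{C^2(K)}+\sup_{x\ne x'\in K}\frac{\|\nabla^2p(x)-\nabla^2p(x')\|}{\omega(\|x-x'\|)} .$$
The space $\mathcal D^\omega$ consists of the games for which all these numbers are finite. The choice $\omega(r)=r^\alpha$ gives $\mathcal D^\alpha$. Let $K_1,K_2,\dots$ be the closed cubes of the integer lattice. The Whitney topology of $\mathcal D^\omega$ has as a base the sets $\{f+p\mid \|p\|_{\omega,K_l}<\varepsilon_l\text{ for all }l\}$ with $\varepsilon_l>0$. The set $\mathcal C\cap\mathcal D^\omega$ is open in it. Every $f\in\mathcal D$ lies in some $\mathcal D^\omega$: take $\omega=\sum_l2^{-l}\omega^{(l)}$, where $\omega^{(l)}$ is a modulus that works on $K_l$.

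## 2. Newton-type methods for FJ systems

A *selection* $\widetilde F$ of $F$ arises by replacing each minimum in (1.1) by one of its arguments. Both arguments are nonnegative on $\Omega$, so
$$\|F(z)\|\le\|\widetilde F(z)\|\qquad(z\in\Omega).\tag{2.1}$$
Given $z\in\Omega\setminus Z$, let $G:=\widetilde F'(z)$ for a selection with $\widetilde F(z)=F(z)$. The LP-Newton method obtains the next iterate $z^+\in\Omega$ from
$$\gamma\to\min_{z^+,\gamma}\quad\text{s.t.}\quad\|F(z)+G(z^+-z)\|\le\gamma\|F(z)\|^2,\quad\|z^+-z\|\le\gamma\|F(z)\|.\tag{2.2}$$
The constrained Levenberg-Marquardt method obtains it from
$$\|F(z)+G(z^+-z)\|^2+\|F(z)\|^2\|z^+-z\|^2\to\min_{z^+\in\Omega}.\tag{2.3}$$

Let $z^*\in Z$ and $\mathcal A:=\{i\mid g_i(x^*)=0\}$. The first condition below is [8, Condition 4]. A game is regular if this condition holds at all of its FJ points.

**Condition 1.** *The Jacobian at $z^*$ of $\big(\Psi,(\xi_\nu+1_m^\top\lambda^\nu)_{\nu=1}^N,g_{\mathcal A}\big)$, taken with respect to $x$ and those multipliers that are positive at $z^*$, has full row rank.*

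**Condition 2.** *There is $C>0$ such that $\operatorname{dist}[z,Z]\le C\|F(z)\|$ for all $z\in\Omega$ near $z^*$.*

The piecewise error bound [8, Condition 2] implies our Condition 2, as one sees by choosing the partition according to the arguments attaining the minima in $F(z)$. Hence, by [8, Theorems 3.3 and 3.4], a failure of Condition 2 rules out every sufficient condition in [8].

The next proposition follows the comparison argument of [7, 9]. It includes the superlinear convergence for $C^2$ data that is announced in [8].

**Proposition 2.1.** *Let $f\in\mathcal D^\omega$ and let Condition 1 hold. Then there is $C>0$ with the following property. For $z^0\in\Omega$ near $z^*$, any sequence generated by (2.2) or (2.3) ends at or converges to some $\bar z\in Z$, and*
$$\|z^0-\bar z\|\le C\|F(z^0)\|,\qquad\|z^{j+1}-\bar z\|\le C\|z^j-\bar z\|\,\omega(\|z^j-\bar z\|).$$
*In particular, Condition 2 holds.*

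*Proof.* We use Graves' theorem [5, Section 5D]. For a surjective matrix $A$, it gives $\varepsilon,C>0$ such that a $C^1$ map $T$ has a zero in the ball of radius $C\|T(v)\|$ about $v$ whenever $\|T'-A\|\le\varepsilon$ on that ball.

Let $z\in\Omega\setminus Z$ be near $z^*$ and put $\eta:=\|F(z)\|$. If $\widetilde F$ selects $\lambda_i^\nu$, then $\lambda_i^\nu\le\eta$ and $\lambda_i^{*,\nu}=0$. Set these multipliers to zero. If $\widetilde F$ selects $-g_i$ for some player, then $i\in\mathcal A$, and we put $b_i:=0$. For the other $i\in\mathcal A$, put $b_i:=g_i(x)$. The modified point has residual $O(\eta)$ in the system
$$\Psi(z)+\Psi'(z)(\hat z-z)=0,\qquad\hat\xi_\nu+1_m^\top\hat\lambda^\nu=1\quad(\nu=1,\dots,N),\qquad g_{\mathcal A}(\hat x)=b .$$
Varying only the variables named in Condition 1, we obtain a solution $\hat z$ with $\|\hat z-z\|=O(\eta)$. It lies in $\Omega$. Since $g$ is $C^2$, we have $F(z)+G(\hat z-z)=O(\eta^2)$.

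Comparison with $\hat z$ in (2.2) or (2.3) gives $z^+-z=O(\eta)$ and $F(z)+G(z^+-z)=O(\eta^2)$. By (2.1) and Taylor's formula, $\|F(z^+)\|=O(\eta\,\omega(\eta))$. For $z^0$ close to $z^*$, the residuals are therefore at least halved in each step, and the iterates stay near $z^*$. They end at or converge to some $\bar z\in Z$, with $\|z^j-\bar z\|=O(\|F(z^j)\|)$. Since also $\|F(z^j)\|=O(\|z^j-\bar z\|)$, the assertion follows. □

We call $z\in\Omega\setminus Z$ a *stall point* if, for every admissible $G$, the point $z^+=z$ is the only solution of (2.3) and is part of a solution of (2.2).

**Lemma 2.2.** *If $g_1,\dots,g_m$ are convex, every local minimizer $z$ of $\|F\|$ on $\Omega$ with $F(z)\ne0$ is a stall point.*

*Proof.* The set $\Omega$ is convex. For $z^+\in\Omega$ and $s\downarrow0$, (2.1) gives
$$\|F(z)\|\le\|\widetilde F(z+s(z^+-z))\|\le(1-s)\|F(z)\|+s\|F(z)+G(z^+-z)\|+o(s).$$
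Hence $\|F(z)+G(z^+-z)\|\ge\|F(z)\|$, which settles (2.3). It also forces $\gamma\ge1/\|F(z)\|$ in (2.2), and $z^+=z$ attains this value. □

## 3. Generic regularity above the threshold

We first translate a failure of Condition 1 into a tangency of the jet $j^1f(x):=(f(x),\nabla f(x))$ to a manifold. Jets are written $(a,b)$, with values $a$ and gradients $b$.

Let $z$ be an FJ point with active set $\mathcal A$, and let $k:=|\mathcal A|$. Let $\mu^\nu$ be the vector of the positive multipliers of player $\nu$, and let $s_\nu$ be its length. Then $1\le s_\nu\le k+1$. Let $B_\nu$ be the $n_\nu\times s_\nu$ matrix of the $x^\nu$-gradients of the corresponding functions. Since $B_\nu\mu^\nu=0$,
$$k_\nu:=\operatorname{rank}B_\nu\le\min\{n_\nu,s_\nu-1\}\le\min\{n_\nu,k\}.$$

Let $W$ be the set of jets in which the values of the constraints in $\mathcal A$ vanish and, for each $\nu$, the block in the position of $B_\nu$ has rank $k_\nu$. These blocks occupy disjoint entries of $b$. So $W$ is a smooth submanifold of codimension
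$$c=k+\sum_{\nu=1}^N(n_\nu-k_\nu)(s_\nu-k_\nu).$$
Only finitely many manifolds $W$ arise in this way.

We call $z$ *definite* if all matrices $(\Psi^\nu)'_{x^\nu}(z)$ are positive definite. All FJ points of games in $\mathcal C$ are definite.

**Lemma 3.1.** *Suppose that Condition 1 fails at $z$ and that $g_{\mathcal A}'(x)$ has full row rank. Then some linear form that depends nontrivially on $b$ vanishes both on the tangent space of $W$ at $j^1f(x)$ and on the range of $(j^1f)'(x)$. Moreover, $n-c\le e$, and $n-c\le e_c$ if $z$ is definite.*

*Proof.* Let $(u,\sigma,w)\ne0$ be a left null vector of the matrix in Condition 1. The multiplier columns give $B_\nu^\top u^\nu+\sigma_\nu1_{s_\nu}=0$. Taking the scalar product with $\mu^\nu$ yields $\sigma_\nu=0$. Therefore
$$B_\nu^\top u^\nu=0\quad(\nu=1,\dots,N),\qquad u^\top\Psi_x'(z)+w^\top g'_{\mathcal A}(x)=0.\tag{3.1}$$
The assumption on $g'_{\mathcal A}(x)$ implies $u\neq0$.

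Consider the form $(\dot a,\dot b)\mapsto w^\top\dot a_{\mathcal A}+\sum_\nu(u^\nu)^\top\dot B_\nu\mu^\nu$. A tangent vector $\dot B_\nu$ to the matrices of rank $k_\nu$ maps the kernel of $B_\nu$ into the range of $B_\nu$. By (3.1), the form has the stated properties.

Since $s_\nu-k_\nu\ge1$,
$$n-c\le\sum_{\nu=1}^Nk_\nu-k\le\sum_{\nu=2}^N\min\{n_\nu,k\}\le d .$$
Suppose that $n_2\le m$ and that equality holds throughout. Then $k_1=k\ge n_2$, and $k_\nu=n_\nu$ for $\nu\ge2$. Thus $u^\nu=0$ for $\nu\ge2$, and so $u^1\ne0$. This gives $n_1>k_1\ge n_2$, which proves $n-c\le e$.

In the same situation $s_1=k+1$, so $B_1$ contains the gradients of all active constraints. Applying the second identity in (3.1) to $(u^1,0,\dots,0)$ gives $(u^1)^\top(\Psi^1)'_{x^1}(z)u^1=0$. Hence $z$ is not definite. □

Let $\mathcal Q\subset\mathcal D$ be the space of tuples of polynomials of degree at most two, equipped with Lebesgue measure.

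**Theorem 3.2.** *Let $f\in\mathcal D^\omega$ and suppose that*
$$\liminf_{r\downarrow0}\ \omega(r)^{e+2}/r^{e}=0.\tag{3.2}$$
*Then $f+q$ is regular for almost every $q\in\mathcal Q$. If (3.2) holds with $e_c$ in place of $e$, then for almost every $q$, Condition 1 holds at all definite FJ points of $f+q$.*

For $\omega(r)=r^\alpha$, assumption (3.2) means $\alpha>e/(e+2)$.

*Proof.* We may restrict $x$ and $q$ to fixed balls. For fixed $x$, the values, gradients and Hessians of $f+q$ at $x$ are affine coordinates on $\mathcal Q$, with Jacobian determinant independent of $x$. We estimate measures in these coordinates and write $g$ for the perturbed constraints.

*Step 1: dependent active gradients.* Fix $\mathcal A$ with $k\ge1$ elements. Suppose that $g_{\mathcal A}(x)=0$ and $\nabla g_{\mathcal A}(x)w=0$ for a unit vector $w$. The pairs $(x,w)$ have an $r$-net with $O(r^{-n-k+1})$ elements. At the nearest element $(x_0,w_0)$, both $g_{\mathcal A}(x_0)$ and $\nabla g_{\mathcal A}(x_0)w_0$ are $O(r)$. This confines $q$ to a set of measure $O(r^{k+n})$. The total measure is $O(r)$, so these $q$ form a null set.

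*Step 2: tangencies.* Fix $W$ with $n-c\le e$. Cover $W$ by countably many compact sets $W_0\subset W$, each inside a chart of the jet space whose first $c$ coordinates $\varphi$ satisfy $W=\{\varphi=0\}$ there. Put $E_q(x):=\varphi(j^1(f+q)(x))$. By Lemma 3.1, it suffices to fix $W_0$ and $\kappa>0$ and to treat those $q$ for which some $x$ and some unit vector $v\in\mathbb R^c$ satisfy
$$j^1(f+q)(x)\in W_0,\qquad v^\top E_q'(x)=0,\qquad\|v^\top\varphi_b'(j^1(f+q)(x))\|\ge\kappa .$$

Take an $r$-net for $x$ and an $\omega(r)$-net for $v$. There are $O(r^{-n}\omega(r)^{1-c})$ pairs. Let $(x_0,v_0)$ be the nearest one. For small $r$, the jets along the segment $[x,x_0]$ stay in a fixed compact subset of the chart, and $v_0^\top E_q'=O(\omega(r))$ on this segment. Since $E_q(x)=0$,
$$E_q(x_0)=O(r),\qquad v_0^\top E_q(x_0)=O(r\,\omega(r)),\qquad v_0^\top E_q'(x_0)=O(\omega(r)).\tag{3.3}$$
Also, $\|v_0^\top\varphi_b'\|\ge\kappa/2$ at the jet $j^1(f+q)(x_0)$.

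The first two estimates in (3.3) confine this jet to a set of measure $O(r^c\omega(r))$. Once the jet is fixed, we have
$$\nabla E_q(x_0)v_0=\beta_0+\sum_{i=1}^{N+m}H_i\beta_i,$$
where the $H_i$ are the Hessians of the components of $f+q$ at $x_0$ and the vectors $\beta_i$ are fixed. The vectors $\beta_1,\dots,\beta_{N+m}$ make up $v_0^\top\varphi'_b$, so one of them is bounded away from zero. For this vector, $H\mapsto H\beta_i$ maps the symmetric matrices onto $\mathbb R^n$ with a uniformly bounded right inverse. The third estimate in (3.3) therefore confines the Hessians to a set of measure $O(\omega(r)^n)$.

By Fubini's theorem, the exceptional $q$ have outer measure at most a constant times
$$r^{-n}\omega(r)^{1-c}\cdot r^c\omega(r)\cdot\omega(r)^n=\omega(r)^2\Big(\frac{\omega(r)}r\Big)^{n-c}\le\frac{\omega(r)^{e+2}}{r^e}.$$
By (3.2), they form a null set. For definite FJ points, only manifolds with $n-c\le e_c$ are needed. □

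**Corollary 3.3.** *Under (3.2), the regular games are open and dense in $\mathcal D^\omega$. Under (3.2) with $e_c$ in place of $e$, the regular games in $\mathcal C\cap\mathcal D^\omega$ are open and dense in that set.*

*Proof.* Let $\mathcal R_l$ be the set of games that satisfy Condition 1 at all FJ points with $x\in K_l$. We claim that it is open for the seminorm of $C^2(K_l)$. Suppose that $f^j\to f\in\mathcal R_l$ and that $z^j$ is an FJ point of $f^j$ with $x^j\in K_l$. The multipliers are bounded, so a subsequence converges to an FJ point $z$ of $f$. Eventually, the matrix of Condition 1 at $z^j$ arises from a small perturbation of the one at $z$ by deleting rows and adding columns. It therefore has full row rank. This proves the claim, and hence $\bigcap_l\mathcal R_l$ is Whitney open.

For density, fix a game $f^0$ and a basic neighborhood of it, contained in $\mathcal C$ in the second case. Choose smooth functions $\chi_l$ that equal one near $K_l$ and have compact, locally finite supports. By Theorem 3.2, there are arbitrarily small $q_l\in\mathcal Q$ with $f^l:=f^{l-1}+\chi_lq_l\in\mathcal R_l$. Take $q_l$ so small that $f^l$ stays in the neighborhood and in $\mathcal R_1,\dots,\mathcal R_{l-1}$. Near each cube the sequence is eventually constant. Its limit is thus a regular game in the neighborhood. □

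## 4. An auxiliary function

Throughout this section, $D\ge2$, $I:=[-1,1]^D$, and
$$0<\alpha<\frac{D-1}{D+1},\qquad \omega(r)/r^\alpha\ \text{ is nonincreasing}.\tag{4.1}$$
We seek a single function $\psi$ such that $\partial_1\psi+h$ has arbitrarily small positive local minima for every small $h$. At each scale, many subcubes carry different guesses of the value and gradient of $h$. The first lemma shows that one guess is always accurate.

**Lemma 4.1.** *There are $\rho\in(0,1)$, a tiling of $[-1,0]^D$ by finitely many cubes $c_i+2\rho I$, and affine functions $A_i$ with the following property. Whenever $|a|\le1$ and $\|b\|_1\le1$, some $i$ satisfies*
$$|a+b^\top c_i+A_i(c_i)|\le\tfrac12\rho^{1+\alpha},\qquad\|b+\nabla A_i\|_1\le\tfrac12\rho^\alpha .$$

*Proof.* Let $\rho:=1/(4L)$ with $L\in\mathbb N$. Order the $L^D$ cubes so that consecutive ones share a face. Take a $(\rho^\alpha/16)$-net of the $\ell_1$ unit ball with $O(\rho^{-\alpha D})$ elements. Take numbers $-2=a_0<\dots<a_J=2$ with gaps at most $\rho^{1+\alpha}/4$ and $J=O(\rho^{-1-\alpha})$.

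By (4.1), $\alpha D+1+\alpha<D$. For large $L$, we can therefore give each net point $b'$ its own run of $J+1$ consecutive cubes. On cube number $l=0,\dots,J$ of this run, put $A_i(y):=-a_l-(b')^\top y$. On unused cubes, put $A_i:=0$.

Given $(a,b)$, choose $b'$ nearest to $b$. Along its run, the numbers $a-a_l+(b-b')^\top c_i$ start positive and end negative. Consecutive ones differ by at most $\rho^{1+\alpha}/4+4\rho\cdot\rho^\alpha/16=\rho^{1+\alpha}/2$. So one of them has absolute value at most $\rho^{1+\alpha}/2$. □

Put $r_j:=\rho^j$, $\omega_j:=\omega(r_j)$ and $\varepsilon:=\rho^{1+\alpha}/2$. By (4.1), $\omega_{j+1}\ge\rho^\alpha\omega_j$. Let $\mathcal H$ be the set of $h\in C^1(I)$ with
$$|h(0)|\le1,\qquad\|\nabla h(0)\|_1\le1,\qquad\|\nabla h(y)-\nabla h(y')\|_1\le\varepsilon\,\omega(\|y-y'\|_\infty)\quad(y,y'\in I).$$

**Proposition 4.2.** *For every $\Lambda\ge1$ there is $\psi\in C^2(\mathbb R^D)$, supported in $I$ and with $\|\psi\|_{\omega,I}<\infty$, that has the following property. For every $h\in\mathcal H$ and $j\ge0$, there is a cube $T_j=y^j+\frac{r_j}4I\subset I$ such that $H:=h+\partial_1\psi$ satisfies*

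1. *$H>0$ on $T_j$ and $H(y^j)\le7r_j\omega_j$;*
2. *$H(y)>\Lambda H(y^j)$ for all $y\in T_j$ with $\|y-y^j\|_\infty\ge r_j/8$.*

*Proof. Step 1: a tree of guesses.* To words $w$ in the indices $i$ we attach centers $c_w$, cubes $Q_w:=c_w+r_{|w|}I$, and affine functions $U_w$. Start with $c_\emptyset:=0$ and $U_\emptyset:=0$. For $|w|=j$, put
$$c_{wi}:=c_w+r_jc_i,\qquad U_{wi}(y):=U_w(y)+r_j\omega_jA_i\big((y-c_w)/r_j\big).$$
Cubes of distinct words of equal length are disjoint. Say that $w$ *fits* $h$ if
$$a:=\frac{(h+U_w)(c_w)}{r_j\omega_j}\quad\text{and}\quad b:=\frac{\nabla(h+U_w)(c_w)}{\omega_j}$$
satisfy $|a|\le1$ and $\|b\|_1\le1$. The empty word fits every $h\in\mathcal H$. For $y\in I$, the definition of $\mathcal H$ gives
$$\begin{aligned}|(h+U_w)(c_w+r_jy)-r_j\omega_j(a+b^\top y)|&\le\varepsilon r_j\omega_j,\\ \|\nabla(h+U_w)(c_w+r_jy)-\omega_jb\|_1&\le\varepsilon\omega_j.\end{aligned}\tag{4.2}$$

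If $w$ fits $h$, take $i$ from Lemma 4.1. By (4.2), the value and gradient of $h+U_{wi}$ at $c_{wi}$ are bounded by $\rho^{1+\alpha}r_j\omega_j\le r_{j+1}\omega_{j+1}$ and $\rho^\alpha\omega_j\le\omega_{j+1}$, respectively. Thus $wi$ fits $h$.

Let $\mathcal T$ be the set of words which, together with all their prefixes, fit a common $h\in\mathcal H$. If $v$ is a prefix of $w\in\mathcal T$, comparison with $\nabla h(c_v)$ and $\nabla h(c_w)$ gives
$$\|\nabla U_w-\nabla U_v\|_1\le3\omega_{|v|}.\tag{4.3}$$
We use only words in $\mathcal T$. This allows moduli with $\sum_j\omega_j=\infty$, which Corollary 5.3 needs.

*Step 2: definition of $\psi$.* Put $P_i(y):=\int_0^{y_1}A_i(s,y_2,\dots,y_D)\,ds$. This is a quadratic polynomial with Hessian $\mathcal L(\nabla A_i)$, where $\mathcal L$ is a fixed linear map. Choose a smooth $\zeta_i$ that is supported in the interior of $c_i+2\rho I$ and equals $P_i$ near $c_i+\rho I$. With $\bar c:=\frac121_D$, choose a smooth $\bar\zeta$ supported in $(0,1)^D$ such that
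$$\partial_1\bar\zeta(y)=4+448\Lambda\|y-\bar c\|_2^2\quad\text{on }\bar c+\tfrac14I .$$
For $w\in\mathcal T$ with $|w|=j$, define
$$\psi_w(y):=r_j^2\omega_j\Big(\bar\zeta+\sum_{i:\,wi\in\mathcal T}\zeta_i\Big)\Big(\frac{y-c_w}{r_j}\Big).$$
This function is supported in the interior of $Q_w$. Let $\psi^{(j)}$ be the sum of all $\psi_v$ with $v\in\mathcal T$ and $|v|<j$. On $Q_w$, the function $\psi^{(j)}$ is a quadratic polynomial with $\partial_1\psi^{(j)}=U_w$ and Hessian $\mathcal L(\nabla U_w)$.

Fix $y\in I$ and $l>j$. Let $w\in\mathcal T$ be the longest word with $|w|<l$ and $y\in Q_w$. Then
$$\nabla^2\psi^{(l)}(y)=\mathcal L(\nabla U_w)+O(\omega_{|w|}),\qquad\nabla^3\psi^{(l)}(y)=\nabla^3\psi_w(y)=O(\omega_l/r_l).\tag{4.4}$$
The last estimate uses that $\omega(r)/r$ is nonincreasing. If $|w|<j$, then $\psi^{(l)}=\psi^{(j)}$ near $y$. Otherwise, apply (4.3) to the prefix of $w$ of length $j$. In both cases,
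$$\nabla^2\psi^{(l)}(y)-\nabla^2\psi^{(j)}(y)=O(\omega_j).$$

All supports lie in $I$, so $\psi^{(j)}$ converges in $C^2$ to a function $\psi$ with $\nabla^2\psi-\nabla^2\psi^{(j)}=O(\omega_j)$. If $r_{j+1}<\|y-y'\|\le r_j$, the bound on third derivatives in (4.4), applied to $\psi^{(j)}$, gives
$$\nabla^2\psi(y)-\nabla^2\psi(y')=O(\omega_j)=O(\omega(\|y-y'\|)).$$
Hence $\|\psi\|_{\omega,I}<\infty$.

*Step 3: the cubes $T_j$.* Given $h$, Step 1 provides a word $w\in\mathcal T$ of length $j$ that fits $h$. Put $y^j:=c_w+r_j\bar c$. On $T_j$ we have
$$H(y)=(h+U_w)(y)+r_j\omega_j\big(4+448\Lambda\|y-y^j\|_2^2/r_j^2\big),$$
and $|h+U_w|\le3r_j\omega_j$ by (4.2). Both assertions follow, since $448/64=7$. □

## 5. Open sets of irregular games below the threshold

Fix $\bar e\in\{e,e_c\}$ with $\bar e\ge1$. Put $D:=\bar e+1$ and $k:=\min\{m,n_2\}$. Note that $(D-1)/(D+1)=\bar e/(\bar e+2)$. There are three cases.

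- **(A)** $m<n_2$. Then $k<n_2\le n_1$ and $\bar e=d$.
- **(B)** $n_2\le m$ and $\bar e=d-1$. Here we exchange the labels of players 1 and 2, so that $n_1=k\le n_2$.
- **(C)** $n_2\le m$ and $\bar e=d$. Then $k=n_2<n_1$. This case does not occur for $\bar e=e_c$.

Put $k_1:=\min\{n_1-1,k\}$ and $k_\nu:=\min\{n_\nu,k\}$ for $\nu\ge2$. In all cases, $k_2=k$ and $\sum_\nu k_\nu-k=\bar e$. Call the variables $x_l^\nu$ with $l\le k_\nu$ *basic*. The variable $t:=x^1_{n_1}$ is nonbasic. Let $y(x)\in\mathbb R^D$ consist of $t$, followed by the basic variables of players $2,\dots,N$, with $x_k^2$ omitted in case (B).

We start from a quadratic game $f^0$. Its constraints are
$$g_i^0(x):=\sum_{\nu=1}^Nx^\nu_{\min\{i,n_\nu\}}\quad(i\le k),\qquad g_i^0(x):=-1\quad(i>k).$$
Its objectives are $\frac12\|x^\nu\|_2^2-M\sum_{l\le k_\nu}x^\nu_l$, with $M$ fixed below and with one modification:

- In case (A), subtract $t\,x^2_{n_2}$ from the objectives of players 1 and 2.
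- In case (B), replace the term $t^2/2$ of player 1 by $(g_k^0)^2/2$.
- In case (C), delete the term $t^2/2$ of player 1.

For a game near $f^0$, define $\ell^\nu(x)\in\mathbb R^{k_\nu}$ by requiring the basic components of
$$\nabla_{x^\nu}\theta_\nu(x)+\sum_{i\le k_\nu}\ell_i^\nu(x)\nabla_{x^\nu}g_i(x)\tag{5.1}$$
to vanish. For $f^0$, the matrix of this linear system is the identity, and $\ell^\nu_i=M-x^\nu_i$. Let $\Gamma(x)$ be the $t$-component of (5.1) for $\nu=1$. Let $\Phi(x)\in\mathbb R^{n-D}$ consist of $g_1(x),\dots,g_k(x)$ and all other nonbasic components of (5.1), over all players. Put $\Xi:=(y,\Phi)$.

For $f^0$, these maps are linear and independent of $M$. Apart from $g^0_1,\dots,g^0_k$, the components of $\Phi^0$ are the nonbasic variables other than $t$, with $x^2_{n_2}$ replaced by $x^2_{n_2}-t$ in case (A). In the three cases, $\Gamma^0$ equals $t-x^2_{n_2}$, $g_k^0$ and $0$, respectively. Thus
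$$\Gamma^0=\pi^\top\Phi^0\quad\text{for a constant vector }\pi.\tag{5.2}$$

The map $\Xi^0$ is invertible. Indeed, $\Xi^0(x)=0$ forces all nonbasic variables and all variables of players $2,\dots,N$ to vanish, where $g_k^0=0$ is used for $x_k^2$ in case (B). The constraints then give $x^1=0$. We set
$$X:=(\Xi^0)^{-1}([-2,2]^n),\qquad M:=2+\max_{x\in X}\|x\|_\infty .$$

Now consider the games
$$f=f^0+p+(\tau\,\psi\circ y,0,\dots,0)\tag{5.3}$$
with $\psi\in C^2(\mathbb R^D)$, $\tau>0$ and $\tau|\partial_1\psi|\le1$. From here on, $\ell^\nu,\Gamma,\Phi,\Xi$ refer to $f^0+p$, whereas $F$, $\Omega$ and $Z$ refer to $f$. The only variable of player 1 in $y(x)$ is $t$. So passing from $f^0+p$ to $f$ leaves $\ell^\nu$ and $\Phi$ unchanged and replaces $\Gamma$ by $\widetilde\Gamma:=\Gamma+\tau(\partial_1\psi)\circ y$.

**Lemma 5.1.** *There are $\delta_0,C>0$ and $\Lambda\ge1$, independent of $\psi$ and $\tau$, such that the following holds if $\delta:=\|p\|_{\omega,X}\le\delta_0$. The set $X':=\{x\in X\mid\Xi(x)\in[-1,1]^n\}$ lies in the interior of $X$. There is $h\in C^1(I)$ such that $h$ and $\nabla h$ are bounded by $C\delta$, the gradient $\nabla h$ has modulus of continuity $C\delta\omega$, and $H:=h+\tau\partial_1\psi$ has these properties:*

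1. *$\|\Phi(x)\|_\infty+\max\{0,H(y(x))\}\le\Lambda\|F(z)\|$ for all $z\in\Omega$ with $x\in X'$.*
2. *For every $\bar y\in I$, there is $z\in\Omega$ with $x\in X'$, $y(x)=\bar y$ and $\|F(z)\|\le|H(\bar y)|$.*

*Proof.* The maps $\ell^\nu,\Phi,\Gamma$ are smooth functions of $(x,p(x),\nabla p(x))$. Hence their deviations from the maps for $f^0$ are $O(\delta)$ in $C^1(X)$, and the derivatives of these deviations have modulus of continuity $O(\delta)\omega$. For small $\delta_0$, we thus have $\ell^\nu_i\ge1$ on $X$, and $g_i\le-1/2$ on $X$ for $i>k$. Moreover, $\Xi$ is bi-Lipschitz on $X$ and $X'\subset\operatorname{int}X$. The contraction principle gives $\Xi(X')=[-1,1]^n$.

The map $\chi(\bar y):=\Xi^{-1}(\bar y,0)$ has a bounded derivative with modulus of continuity $O(\omega)$. Define
$$h:=\Gamma\circ\chi=(\Gamma-\pi^\top\Phi)\circ\chi .$$
The bounds on $h$ follow from (5.2).

For the second property, take $x:=\chi(\bar y)$, $\xi_\nu:=1/(1+\sum_i\ell_i^\nu(x))$ and $\lambda^\nu:=\xi_\nu(\ell^\nu(x),0)$. Then $z\in\Omega$, and the only possibly nonzero component of $F(z)$ is $\xi_1H(\bar y)$.

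For the first property, put $\eta:=\|F(z)\|$. We have $\widetilde\Gamma(x)-H(y(x))=O(\|\Phi(x)\|)$ on $X'$, so it suffices to show
$$\|\Phi(x)\|_\infty+\max\{0,\widetilde\Gamma(x)\}=O(\eta).$$
The left side is uniformly bounded, so we may assume that $\eta$ is small. Then $\lambda_i^\nu\le\eta$ for $i>k$.

Consider a player with $k_\nu=k$. The basic rows of $\Psi^\nu$ give $\lambda^\nu_i=\xi_\nu\ell_i^\nu(x)+O(\eta)$ for $i\le k$. By the normalization row, $\xi_\nu$ and these $\lambda_i^\nu$ are bounded away from zero. The remaining rows of $\Psi^\nu$ show that the nonbasic components of (5.1), formed for $f$, are $O(\eta)$. Since $k_2=k$, the minima belonging to player 2 give $|g_i(x)|\le\eta$ for $i\le k$.

Players $\nu\ge2$ with $k_\nu<k$ have no nonbasic variables. This leaves player 1 in case (B), whose only nonbasic variable is $t$. Eliminating $\lambda^1_1,\dots,\lambda^1_{k-1}$ by the basic rows turns the $t$-row into
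$$\xi_1\widetilde\Gamma(x)+(1+O(\delta))\lambda_k^1=O(\eta).$$
If $\widetilde\Gamma(x)\ge0$, both summands are nonnegative, so $\lambda_k^1=O(\eta)$. As before, $\xi_1$ is then bounded away from zero, and hence $\widetilde\Gamma(x)=O(\eta)$. □

**Theorem 5.2.** *Let $\bar e\in\{e,e_c\}$. Suppose that $\omega(r)/r^\alpha$ is nonincreasing for some $\alpha$ with $0<\alpha<\bar e/(\bar e+2)$. Then there is a nonempty open set $\mathcal O\subset\mathcal D^\omega$ such that every game in $\mathcal O$ has an FJ point $z^*$ and stall points $z^j\to z^*$ with*
$$\|F(z^j)\|/\operatorname{dist}[z^j,Z]\to0 .\tag{5.4}$$
*In particular, Conditions 1 and 2 fail at $z^*$. If $\bar e=e_c$, one can arrange that $\mathcal O\subset\mathcal C$, that $\xi^*>0$, and that $x^*$ is a generalized Nash equilibrium.*

*Proof.* Take $\Lambda$ from Lemma 5.1, and then $\psi$ from Proposition 4.2. Choose $\tau>0$ with $\tau|\partial_1\psi|\le1$ and $\tau|\partial_1^2\psi|\le1/2$. Finally, choose $\delta_1\in(0,\delta_0]$ so small that $\|p\|_{\omega,X}<\delta_1$ implies $h/\tau\in\mathcal H$.

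Consider a game (5.3) with such a $p$. Let $T_j$ and $y^j$ be given by Proposition 4.2 for $h/\tau$, and put $X_j:=\{x\in X'\mid y(x)\in T_j\}$. Because of the normalization rows, $\|F\|$ attains its minimum over $\{z\in\Omega\mid x\in X_j\}$ at some $z^j$. Lemma 5.1 gives
$$0<\|\Phi(x^j)\|_\infty+H(y(x^j))\le\Lambda\|F(z^j)\|\le\Lambda H(y^j)\le7\Lambda\tau r_j\omega_j .$$
Hence $\Phi(x^j)\to0$. By the second assertion of Proposition 4.2, also $\|y(x^j)-y^j\|_\infty<r_j/8$.

For large $j$, the maximum-norm ball of radius $r_j/8$ about $x^j$ therefore lies in $X_j$. So $z^j$ is a local minimizer of $\|F\|$ on $\Omega$ with positive value. No FJ point has its $x$-part in $X_j$, so $\operatorname{dist}[z^j,Z]\ge r_j/8$. This proves (5.4). The sequence $z^j$ is bounded, and a subsequence converges to an FJ point $z^*$ with $x^*\in X'$. Condition 2 fails there, and by Proposition 2.1 so does Condition 1. Up to this point we have used only $\|p\|_{\omega,X}<\delta_1$.

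Let $\mathcal O$ consist of those of these games for which all $\nabla^2g_i$ are positive definite everywhere. In cases (A) and (B), require in addition that $f\in\mathcal C$. The set $\mathcal O$ is open. It contains the game for which $p$ adds a small positive multiple of $\|x\|_2^2$ to each constraint. For games in $\mathcal O$, the $z^j$ are stall points by Lemma 2.2.

For $i\le k$, the entries of $\nabla_{x^\nu}g_i(x^*)$ sum to $1+O(\delta_1)$, which we may assume positive. For $i>k$, we have $\lambda_i^{*,\nu}=0$. Summing the rows of $\Psi^\nu(z^*)=0$ thus excludes $\xi^*_\nu=0$. In cases (A) and (B), each $x^{*,\nu}$ is therefore a Karush-Kuhn-Tucker point of a convex problem, so $x^*$ is an equilibrium. □

We now return to the space $\mathcal D$ of [8]. We have $e=0$ exactly when $n=2$. In that case, Theorem 3.2 shows that almost every quadratic perturbation of any game in $\mathcal D$ is regular. In all other cases, no random perturbation has this property. In the next statement, compactness and Borel sets refer to locally uniform convergence of derivatives up to order two.

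**Corollary 5.3.** *Let $n\ge3$.*

1. *For every compact $\mathcal K\subset\mathcal D$, there is $f\in\mathcal D$ such that each game in $f+\mathcal K$ violates Condition 2 at some FJ point.*
2. *For every Borel probability measure on $\mathcal D$, there is $f\in\mathcal D$ such that, for almost every $p$, the game $f+p$ violates Condition 2 at some FJ point.*

*Proof.* Take $\bar e=e\ge1$ and $0<\alpha<e/(e+2)$. By the Arzelà-Ascoli theorem, $\mathcal K$ is bounded in $\|\cdot\|_{\tilde\omega,X}$ for some modulus $\tilde\omega$. Then $\omega:=\tilde\omega^\alpha$ is a modulus, $\omega(r)/r^\alpha$ is nonincreasing, and $\mathcal K$ is bounded in $\|\cdot\|_{\omega,X}$.

Let $\hat f$ be the game (5.3) with $p=0$ from the preceding proof. For large $s$ and all $p\in\mathcal K$, the game $\hat f+p/s$ violates Condition 2 at an FJ point with $x^*\in\operatorname{int}X$. Multiplying a game by $s$ preserves $\Omega$ and $Z$, and changes $\|F\|$ on $\Omega$ by factors between $1$ and $s$. So $f:=s\hat f$ proves the first assertion.

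The space $\mathcal D$ is Polish in the present topology. Hence there are compact sets $\mathcal K_l$ whose probabilities tend to one. The argument above involves only the values of the data on $X$, and it works on any translate of $X$. Apply it to the sets $\mathcal K_l$ on pairwise disjoint translates tending to infinity, and join the resulting games by smooth cutoffs. The game obtained works for every $p\in\bigcup_l\mathcal K_l$. □

For $n\ge3$, the irregular games are thus nowhere dense in $\mathcal D$ by [8], yet they contain a translate of every compact set. In the Hölder scale, Corollary 3.3 and Theorem 5.2 decide genericity for every $\alpha\in(0,1]$ except $\alpha=e/(e+2)$, and within $\mathcal C$ except $\alpha=e_c/(e_c+2)$. Theorem 3.2 covers all moduli of order $o(r^\alpha)$ at these exponents, but we do not know the answer for $\omega(r)=r^\alpha$ itself.
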